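\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bd}{bd}

\title{How Many Multipliers Certify a Local Solution\\ of a Multi-Follower Network Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under convexity and constraint qualifications, local optimality in a single leader multi-follower game can be certified by testing its KKT reformulation at every vertex multiplier. With $n$ followers this may take $2^n$ tests. We ask how few multipliers suffice if they may depend on the followers' data but must work for every objective of the leader.

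Fix the number $d\ge2$ of the leader's variables. If each follower has boundedly many private affine constraints satisfying Slater's condition, $O(n^{d-1})$ multipliers suffice. Our main results concern scalar linear followers, each with a sign constraint and one constraint involving its neighbors in a graph, where the coupling matrix is a P-matrix. On graphs of bridge-depth at most $b$, with $b\ge1$ fixed, the worst-case number of multipliers is $2^{\Theta(\log^{b+1}n)}$. In particular, it is $n^{\Theta(\log n)}$ on trees. On a minor-closed class of graphs it is polynomial if the class omits a comb, exponential if the class contains all chains of triangles, and superpolynomial but quasi-polynomial otherwise. These lower bounds hold even for linear objectives of the leader.

\medskip
\noindent\textbf{Keywords:} Single leader multi-follower game; KKT reformulation; Local solution; Linear complementarity; Bridge-depth
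\end{abstract}

\section{Introduction}

We study a game in which a leader chooses $x\in X\subset\R^d$ and $n$ followers respond with $y=(y_1,\dots,y_n)$. Given $x$ and the actions $y_{-i}$ of the others, follower $i$ solves
\begin{equation}\label{eq:follower}
 \min_{y_i}\ J^i(x,y_i,y_{-i})\quad\text{s.t.}\quad g^i(x,y_i,y_{-i})\le0 .
\end{equation}
Throughout, $J^i$ is convex and differentiable in $y_i$, its gradient in $y_i$ is continuous in all variables, and the vector function $g^i$ is affine. The constraints are \emph{private} if no $g^i$ depends on $y_{-i}$. Let $\mathrm{NEP}(x)$ be the set of equilibria of \eqref{eq:follower}. The optimistic \emph{single leader multi-follower game} (SLMFG) is
\begin{equation}\label{eq:slmfg}
 \min_{x,y}\ J(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\mathrm{NEP}(x).
\end{equation}
Let $\Lambda^i(x,y)$ be the set of all $\lambda_i$ that satisfy, at $(x,y)$, the KKT conditions
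\[
 \nabla_{y_i}J^i+\textstyle\sum_j\lambda_{ij}\nabla_{y_i}g^i_j=0,\qquad
 g^i\le0,\qquad\lambda_i\ge0,\qquad\langle\lambda_i,g^i\rangle=0,
\]
and put $\Lambda=\prod_i\Lambda^i$. The \emph{KKT reformulation} of \eqref{eq:slmfg} is
\begin{equation}\label{eq:mpcc}
 \min_{x,y,\lambda}\ J(x,y)\quad\text{s.t.}\quad x\in X,\quad\lambda\in\Lambda(x,y).
\end{equation}

A local solution of \eqref{eq:mpcc} need not give a local solution of \eqref{eq:slmfg}. Dempe and Dutta \cite{DD} studied this for one follower, and Benko and Mehlitz \cite{BM} for general implicit variables. Chaipunya, Thirumulanathan and Dutta \cite{CTD} obtained the following remedy for several followers. They assume the constant rank constraint qualification, which is automatic for affine constraints.

\begin{theorem}[{\cite[Theorem 2.8]{CTD}}]\label{thm:source}
Let the constraints be private and satisfy Slater's condition at $\bar x$, and let $(\bar x,\bar y)$ be feasible for \eqref{eq:slmfg}. If $(\bar x,\bar y,\lambda)$ is a local solution of \eqref{eq:mpcc} for every vertex $\lambda$ of $\Lambda(\bar x,\bar y)$, then $(\bar x,\bar y)$ is a local solution of \eqref{eq:slmfg}.
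\end{theorem}

This test is finite, but $\Lambda$ is a product, so two vertices per follower already give $2^n$ tests. To measure how far the test can be shortened, we use the following notion.

\begin{definition}
Fix the followers' problems, the set $X$ and a feasible point $(\bar x,\bar y)$. A set $\Gamma\subset\Lambda(\bar x,\bar y)$ is a \emph{test set} if the following holds for every continuous $J$: whenever $(\bar x,\bar y,\lambda)$ is a local solution of \eqref{eq:mpcc} for all $\lambda\in\Gamma$, the point $(\bar x,\bar y)$ is a local solution of \eqref{eq:slmfg}.
\end{definition}

A test set need not consist of vertices. Our bounds concern its size, not the running time of an algorithm that inspects $J$.

We will relate this size to the number of affine pieces of a parametric linear complementarity problem (LCP). Murty's example \cite{Murty} gives exponentially many pieces for a P-matrix and one parameter; see \cite{CFJ}. G\"artner and Sprecher \cite{GS} solve tridiagonal P-matrix LCPs in polynomial time. Dynamic programs for quadratic problems on trees \cite{BFGK,DK} produce value functions with few pieces, but their parameter acts at a single vertex, whereas a leader acts at all vertices. The rate $n^{\Theta(\log n)}$ is classical for parametric shortest paths \cite{Car,Gus}. Bridge-depth was introduced by Bougeret, Jansen and Sau \cite{BJS} to study kernels for vertex cover. We know of no earlier result that determines the growth rate for parametric P-matrix LCPs on trees, or that connects it with bridge-depth.

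Section~\ref{sec:private} shows that, with private affine constraints, the test can be shortened considerably however the objectives are coupled. Section~\ref{sec:coupled} turns to constraints that involve other followers, an extension called for in \cite[Section~3]{CTD}. We treat a network version of \cite[Example~2.6]{CTD}, with scalar followers, one coupled constraint each, and a P-matrix. Sections~\ref{sec:lower} and~\ref{sec:upper} give lower and upper bounds for these games, and Section~\ref{sec:main} combines them. For fixed $b\ge1$ and $d\ge2$ and large $n$, the worst-case size of a smallest test set on graphs of bridge-depth at most $b$ is
\[
 2^{\Theta((d-1)\log^{b+1}n)},
\]
with constants depending only on $b$ (Theorem~\ref{thm:depth}). We also classify all minor-closed classes of graphs into three regimes (Theorem~\ref{thm:tri}). Finally, the same growth rates describe the number of strict local solutions for a convex leader and quadratic followers with private sign constraints (Corollary~\ref{cor:local}). Logarithms are to base $2$.

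\section{Test Sets in Standard Optimistic SLMFG}\label{sec:private}

This section stays in the setting of Theorem~\ref{thm:source}. The next result combines the choice of a multiplier by a directional linear program, familiar from sensitivity analysis \cite{RD}, with the usual count of the vertices of a Minkowski sum \cite{GrS}.

\begin{theorem}\label{thm:private}
Let $g^i=A_iy_i+B_ix+c_i$ satisfy Slater's condition at $\bar x$, and let $(\bar x,\bar y)$ be feasible. Let $v_i$ be the number of vertices of $\Lambda^i(\bar x,\bar y)$, and put $E=\sum_i\binom{v_i}{2}$. Then there is a test set consisting of at most $2(E+1)^{d-1}$ vertices.
\end{theorem}

\begin{proof}
Stack the constraints as $g=Ay+Bx+c$, and write $\bar\Lambda=\Lambda(\bar x,\bar y)$. For each vertex of the polytope $B^\top\bar\Lambda=\sum_iB_i^\top\Lambda^i(\bar x,\bar y)$, choose a vertex of $\bar\Lambda$ that is mapped onto it. Call the resulting set $\Gamma$. The nonzero differences of vertices within each summand are normal to at most $E$ hyperplanes through the origin of $\R^d$. All linear forms in one chamber of this arrangement are maximized at the same vertex of the sum. There are at most $2(E+1)^{d-1}$ chambers, which bounds $|\Gamma|$.

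Suppose that feasible points $(x^k,y^k)\to(\bar x,\bar y)$ satisfy $J(x^k,y^k)<J(\bar x,\bar y)$. Take $\nu^k\in\Lambda(x^k,y^k)$. These multipliers are bounded by Slater's condition. After passing to a subsequence, $\nu^k\to\nu\in\bar\Lambda$, and a single $\mu\in\Gamma$ maximizes $\langle\lambda,B(x^k-\bar x)\rangle$ over $\lambda\in\bar\Lambda$ for all $k$. For $\lambda\in\bar\Lambda$ we have
\[
 0\ge\langle\lambda,g(x^k,y^k)\rangle=\langle\lambda,B(x^k-\bar x)\rangle+\langle A^\top\lambda,y^k-\bar y\rangle,
\]
and the last term does not depend on $\lambda$. For large $k$, equality holds at $\lambda=\nu$, because $\supp\nu\subset\supp\nu^k$. Hence it also holds at $\lambda=\mu$.

Choose nonnegative $\theta_k\to1$ with $\nu^k\ge\theta_k\nu$. Then $\nu^k+\theta_k(\mu-\nu)$ belongs to $\Lambda(x^k,y^k)$ and tends to $\mu$. Thus $(\bar x,\bar y,\mu)$ is not a local solution of \eqref{eq:mpcc}.
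\end{proof}

With boundedly many constraints per follower, this gives $O(n^{d-1})$ tests. The gain can disappear when followers with shared constraints are merged into one follower by adding their objectives, as proposed in \cite[Section~3]{CTD}.\footnote{Contrary to the equivalence stated there, merging may lose equilibria. With costs $-y_1$ and $-2y_2$ and constraints $y\ge0$, $y_1+y_2\le1$, every feasible point with $y_1+y_2=1$ is an equilibrium, but only $(0,1)$ minimizes the sum. We do not use that equivalence.} The next example is a variant of the Klee--Minty cubes with large shadows \cite{GHOT}.

\begin{example}\label{ex:path}
Let $X=\{x\in\R^2\mid0\le x_1\le x_2\}$ and write $y_0=x_1$. Consider the merged problem
\[
 \min_y\ \textstyle\sum_{j=1}^n4^{-j}y_j\quad\text{s.t.}\quad y_j\ge\pm(2y_{j-1}-x_2)\quad(j=1,\dots,n).
\]
Its stationarity equations are $\lambda_j^++\lambda_j^-=4^{-j}+2(\lambda_{j+1}^+-\lambda_{j+1}^-)$, with $\lambda_{n+1}^\pm=0$. Backward induction gives $0<\lambda_j^++\lambda_j^-<2\cdot4^{-j}$. So $\Lambda(0,0)$ has exactly $2^n$ vertices, one supported on each choice of $n$ signs. These multipliers show that the unique response is $y_j=|2y_{j-1}-x_2|$.

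Each sign sequence of $(2y_{j-1}-x_2)_j$ occurs when $x_1/x_2$ lies in some open interval $(t-\varepsilon,t+\varepsilon)\subset[0,1]$. There the corresponding vertex is the only multiplier. On $X$, the objective $J=(x_1-tx_2)^2-\varepsilon^2x_2^2$ is negative exactly at these points. Hence every test set at the origin contains all $2^n$ vertices.
\end{example}

\section{Multiple followers with coupled constraints}\label{sec:coupled}

Let $G$ be a simple graph on the set $V$ of followers. Let $M$ be a matrix with unit diagonal such that $M_{ij}=0$ whenever $i\ne j$ are nonadjacent. Assume that $M$ is a \emph{P-matrix}, that is, all its principal minors are positive. Symmetry is not required. Let $q:\R^d\to\R^V$ be affine. In a \emph{game on $G$}, follower $i$ solves
\begin{equation}\label{eq:network}
 \min_{y_i\in\R}\ y_i\quad\text{s.t.}\quad y_i\ge0,\quad w_i:=(My+q(x))_i\ge0 .
\end{equation}
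Thus each follower makes the least effort that meets a requirement set by the leader and by its neighbors. Each problem satisfies Slater's condition and the constant rank condition.

The equilibria are the solutions of the LCP $y\ge0$, $w\ge0$, $\langle y,w\rangle=0$. We recall two equivalent forms of the P-matrix property \cite[Section~3.3]{CPS}. First, the LCP has a unique solution for every vector $q$. Second, every $\delta\ne0$ has an index $i$ with $\delta_i(M\delta)_i>0$. The equilibrium $y(x)$ is therefore unique, continuous and piecewise affine.

The two multipliers of a follower sum to one. Keeping only the one that belongs to $w_i\ge0$, we have at an equilibrium
\[
 \Lambda(x,y)=\{\lambda\in[0,1]^V\mid\gamma_\lambda(x,y)=0\},\qquad
 \gamma_\lambda:=\textstyle\sum_i\big((1-\lambda_i)y_i+\lambda_iw_i\big)\ge0 .
\]
If $q(\bar x)=0$, this is the whole cube $[0,1]^V$.

Let $\tau(G,d)$ be the size of a smallest test set, maximized over all games on $G$, all $X\subset\R^d$ and all feasible points. Let $N(G,m)$ be the largest number of supports $\supp y(x)$, $x\in\R^m$, in a game on $G$ with $m$ parameters. For the empty graph we put $N=1$. Neither quantity decreases when edges or vertices are added, since new edges may have zero coefficients and new followers may have $q_i=1$.

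For $S\subset V$, the condition $\supp y(x)=S$ is a system of $|V|$ affine inequalities in $x$:
\begin{equation}\label{eq:cell}
 y_S=-M_{SS}^{-1}q_S(x)>0,\qquad M_{iS}y_S+q_i(x)\ge0\quad(i\notin S).
\end{equation}

\begin{lemma}\label{lem:up}
Every game on $G$ has, at every feasible point, a test set of at most $2d\,N(G,d-1)$ vertices.
\end{lemma}

\begin{proof}
Consider the affine functions in \eqref{eq:cell} for all $S$. Take a closed cube centered at $\bar x$, so small that those functions which are nonzero at $\bar x$ have no zero in it. The support is then constant on each segment from $\bar x$ to the boundary of the cube, with $\bar x$ removed. The boundary lies in $2d$ hyperplanes. So at most $2d\,N(G,d-1)$ supports $S$ occur in the punctured cube, and each occurs arbitrarily close to $\bar x$. Their indicator vectors $\mathbf 1_S$ are vertices of $\Lambda(\bar x,\bar y)$.

Any feasible sequence that tends to $(\bar x,\bar y)$ with smaller values of $J$ has $x^k\ne\bar x$. It therefore has a subsequence with one of these supports $S$. Adjoining the constant multiplier $\mathbf 1_S$ shows that $(\bar x,\bar y,\mathbf 1_S)$ is not a local solution of \eqref{eq:mpcc}.
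\end{proof}

In particular $\tau(G,1)\le2$, which is why we assume $d\ge2$ when counting multipliers.

For lower bounds we use games with one parameter. Write $u_+=\max\{u,0\}$. A \emph{circuit} is a system
\[
 y=(Wy+\alpha t+\beta)_+,\qquad t\in[0,1],
\]
where $W$ has zero diagonal and the matrix $|W|$ of absolute values has spectral radius less than one. Every principal submatrix of $W$ then has spectral radius less than one, so $M=I-W$ is a P-matrix. The circuit describes the unique equilibrium of \eqref{eq:network} with $q=-\alpha t-\beta$.

An \emph{output} $h(t)$ is an affine function of $y(t)$. It \emph{oscillates $L$ times} if there are $t_0<\dots<t_L$ in $[0,1]$ such that the differences $h(t_j)-h(t_{j-1})$ are nonzero and alternate in sign. We write $mG$ for the disjoint union of $m$ copies of $G$.

\begin{lemma}\label{lem:down}
Suppose that a circuit on $G$ has an output $h$ that oscillates $L$ times. Let $m=d-1\ge1$. Then $\tau(mG,d)\ge(L/4)^m$. This remains true if test sets are required to work only for linear $J$.
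\end{lemma}

\begin{proof}
Let $X=\{x\mid0\le x_j\le x_d\ (j=1,\dots,m)\}$, give the $j$th copy the vector $q=-\alpha x_j-\beta x_d$, and take $(\bar x,\bar y)=(0,0)$. The equilibrium is positively homogeneous in $x$, and the multiplier set is constant along open rays. Identify $t\in[0,1]^m$ with $x=(t,1)$, and put
\[
 R_\lambda=\{t\in[0,1]^m\mid\lambda\in\Lambda(x,y(x))\}.
\]
For fixed $\lambda$, the KKT conditions define a convex polyhedron in $(x,y)$. Since the equilibrium is unique, $R_\lambda$ is compact and convex and $y$ is affine on it. The set $R_\lambda$ depends only on which entries of $\lambda$ equal $0$ or $1$, so there are finitely many such sets.

Let $\Gamma$ work for all linear $J$. Fix $p\in\{t_0,t_4,t_8,\dots\}^m$ and a multiplier $\mu$ with $p\in R_\mu$. Choose $\varepsilon>0$ so small that $\gamma_\mu>\varepsilon$ on every $R_\lambda$ disjoint from $R_\mu$. The linear objective
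\[
 J=\gamma_\mu(x,y)-\varepsilon x_d
\]
is negative along the ray through $(p,1)$. Hence there is $\lambda\in\Gamma$ such that $(0,0,\lambda)$ is not a local solution of \eqref{eq:mpcc}.

Take a feasible $(x,y,\lambda')$ with $J<0$ and with $\lambda'$ so close to $\lambda$ that $\lambda_i>0$ implies $\lambda_i'>0$ and $\lambda_i<1$ implies $\lambda_i'<1$. Then $\lambda\in\Lambda(x,y)$ and $x_d>0$. After rescaling, we obtain a point of $R_\lambda$ with $\gamma_\mu<\varepsilon$. Thus $R_\lambda$ meets $R_\mu$.

Suppose that the same $\lambda$ arises from two grid points $p\ne p'$, with multipliers $\mu$ and $\mu'$. Then $p$ and $p'$ are joined by three segments, lying in $R_\mu$, $R_\lambda$ and $R_{\mu'}$. Project them onto a coordinate $j$ with $p_j\ne p'_j$. The interval between $p_j$ and $p'_j$ is then covered by three intervals on each of which $h$ is affine. This is impossible, because $h$ oscillates at least four times there. Therefore $|\Gamma|\ge(\lfloor L/4\rfloor+1)^m$.
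\end{proof}

The following graph notions determine how large $\tau$ can be.

\begin{definition}
A \emph{caterpillar} is a path, called the spine, with leaves attached. The \emph{comb with $k$ teeth} has $k$ spine vertices and one leaf at each. The \emph{triangle chain} $D_k$ is the union of the triangles $v_{j-1}u_jv_j$ for $j=1,\dots,k$.

A \emph{tree of bridges} of $G$ is a subtree, possibly a single vertex, none of whose edges lies on a cycle of $G$. The \emph{bridge-depth} $\bd(G)$ is $0$ for the empty graph and is the maximum over the components for a disconnected graph. For connected $G$,
\[
 \bd(G)=1+\min_T\bd(G-V(T)),
\]
where $T$ ranges over the trees of bridges \cite[Proposition~3.2]{BJS}. The nonempty graphs of bridge-depth one are the forests.
\end{definition}

\section{Games that need many multipliers}\label{sec:lower}

A continuous map $h:[0,1]\to[0,1]$ \emph{has $L$ laps} if its values at some $t_0<\dots<t_L$ alternate between $0$ and $1$. By the intermediate value theorem, a composition of maps with $L$ and $L'$ laps has $LL'$ laps. As in lower bounds for neural networks \cite{Tel}, we obtain many laps by composition. The difficulty is to compose within the given graph. On a triangle chain this is immediate.

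\begin{lemma}\label{lem:triangle}
There is a circuit on $D_k$ with an output that has $2^k$ laps.
\end{lemma}

\begin{proof}
Put $v_0=t_+$, $u_j=(v_{j-1}-\frac12)_+$ and $v_j=(2v_{j-1}-4u_j)_+$. The matrix $|W|$ is nilpotent, and $v_k$ is the $k$th iterate of the tent map.
\end{proof}

Across a bridge, a signal can only be transformed monotonically (Lemma~\ref{lem:mono}). We therefore hide the oscillation in a small monotone perturbation of the signal. We then recover it by subtracting the result from a second copy of the signal.

\begin{lemma}\label{lem:depthlow}
For all $b\ge0$ and $k\ge1$, there is a circuit $C_b$ with at most $4^b2^{k(b+1)}$ vertices and an output $g_b$ that has $2^{k^{b+1}}$ laps and vanishes at $0$ and $1$. For $b\ge1$, it is a circuit on a graph of bridge-depth at most $b$.
\end{lemma}

\begin{proof}
Let $L=2^k$. Let $s:\R\to[0,1]$ vanish outside $[0,1]$ and interpolate linearly the values $0,1,0,\dots,1,0$ at the points $j/L$. Then
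\begin{equation}\label{eq:saw}
 s(u)=\textstyle\sum_{j=0}^Lc_j(u-j/L)_+
\end{equation}
for suitable $c_j$. The circuit $C_0$ consists of the isolated vertices $y_j=(t-j/L)_+$ for $0\le j<L$, and $g_0=s$ on $[0,1]$.

Now let $C=C_{b-1}$ and $g=g_{b-1}$. For small $\varepsilon>0$, the map $\phi(u)=u+\varepsilon g(u)$ is an increasing bijection of $[0,1]$. We construct circuits $F_0,\dots,F_k$, each with an output vertex whose value is $h_j(t)$. The circuit $F_0$ is the single vertex $t_+$. The circuit $F_j$ consists of the following parts:
\begin{itemize}
 \item two copies of $F_{j-1}$, with output vertices $o'$ and $o''$;
 \item a new vertex $v$, and a copy of $C$ in which $t$ is replaced by $v$;
 \item a new output vertex $o$.
\end{itemize}
Writing $\tilde g$ for the output of this copy of $C$, the new equations are
\[
 v=(o'-\varepsilon\tilde g)_+,\qquad o=\big((o''-v)/\varepsilon\big)_+ .
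\]

The matrix $|W|$ is block triangular. Its diagonal blocks are those of the two copies of $F_{j-1}$, the block of $C\cup\{v\}$, and the zero block of $o$. As $\varepsilon\to0$, the spectral radius of the block of $C\cup\{v\}$ tends to that of $C$. So for one sufficiently small $\varepsilon$, all the $F_j$ are circuits.

The equations hold when $v=\phi^{-1}(h_{j-1}(t))$, the copy of $C$ takes its solution at the input $v$, and $o=g(v)$. By uniqueness,
\[
 h_j=g\circ\phi^{-1}\circ h_{j-1}.
\]
Set $C_b=F_k$ and $g_b=h_k$. Then $g_b$ has $(2^{k^b})^k$ laps and vanishes at $0$ and $1$. From $|F_j|=2|F_{j-1}|+|C|+2$ we get $|C_b|\le2^k(|C|+3)\le4\cdot2^k|C|$, which gives the stated size.

Join each $v$ to every vertex of its copy of $C$. The vertices outside the copies of $C$ form a tree, and each copy is adjacent to only one vertex of this tree. The tree therefore consists of bridges, and deleting it leaves disjoint copies of $C$. So the bridge-depth grows by at most one. For $b=1$ the copies have no edges, and the whole graph is a tree.
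\end{proof}

The circuit $C_0$ has private constraints. By Lemma~\ref{lem:down}, the order $n^{d-1}$ obtained from Theorem~\ref{thm:private} is thus optimal.

A caterpillar has no room for two parallel copies of a signal. Instead, we add the signal to a single running value and subtract it later. This borrows the compute-and-cancel idea of Ben-Or and Cleve \cite{BC}.

\begin{lemma}\label{lem:cat}
For every $k\ge1$, there is a circuit on a caterpillar with at most $8\cdot4^k$ vertices and an output that oscillates $2^{k^2}$ times.
\end{lemma}

\begin{proof}
Take $s$ from \eqref{eq:saw} and put $c=\sum_j|c_j|$. A \emph{step} replaces a number $z$ either by $az+\alpha t$, with real constants $a$ and $\alpha$, or by the unique solution $u$ of
\[
 u=z+\eta s(u),\qquad\text{where }|\eta|c<1 .
\]
A sequence of steps defines a continuous function of $(z,t)\in\R\times[0,1]$. Let $\mathcal P_\ell$ be the closure, under locally uniform convergence, of the functions defined by at most $\ell$ steps. Composing members of $\mathcal P_\ell$ and $\mathcal P_{\ell'}$ in the variable $z$ gives a member of $\mathcal P_{\ell+\ell'}$.

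Let $s^j$ be the $j$th iterate of $s$, and put $\ell_j=2^{j+2}-3$. We claim that $z+a\,s^j(t)$ belongs to $\mathcal P_{\ell_j}$ for every real $a$. For $j=0$ this is one step. For $j\ge1$, put $h=s^{j-1}(t)$ and let $\varepsilon>0$ be small. Multiply by $\varepsilon$, add $h$, apply the second kind of step with $\eta=\varepsilon a$, subtract $h$, and divide by $\varepsilon$. The result is
\[
 z+a\,s(u),\qquad\text{where }u=\varepsilon z+h+\varepsilon a\,s(u).
\]
It belongs to $\mathcal P_{2\ell_{j-1}+3}=\mathcal P_{\ell_j}$. Since $|u-h|\le\varepsilon(|z|+|a|)$, it converges locally uniformly to $z+a\,s(h)$ as $\varepsilon\to0$. This proves the claim.

Hence some sequence of at most $2^{k+2}$ steps, started at $z=0$, ends within $1/3$ of $s^k(t)$ for all $t\in[0,1]$. Its result oscillates $L^k=2^{k^2}$ times.

Represent each step by a spine vertex that holds the result of the step plus a constant. Choose the constant so large that all these values are positive for $t\in[0,1]$. For a step of the second kind, attach the $L+1$ leaves $(u-j/L)_+$ and feed them back with coefficients $\eta c_j$. Then $|W|$ is block triangular, and its nonzero diagonal blocks are stars of spectral radius $\sqrt{|\eta|c}<1$. This is a circuit with at most $2^{k+2}(2^k+2)\le8\cdot4^k$ vertices.
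\end{proof}

\section{Counting the supports of equilibria}\label{sec:upper}

We use three standard facts.
\begin{itemize}
 \item[(F1)] $K$ affine functions on $\R^m$ have at most $(2K+1)^m$ sign vectors.
 \item[(F2)] Fourier--Motzkin elimination of at most two variables from $K$ strict or weak affine inequalities leaves at most $K^4$ such inequalities.
 \item[(F3)] If a family of vectors in $\{0,1\}^K$ does not show all eight patterns on any three coordinates, it has at most $(K+1)^2$ members (the Sauer--Shelah lemma \cite{Sauer}).
\end{itemize}
For $U\subset V$, the \emph{problem on $U$} is the LCP with matrix $M_{UU}$ and vector $q_U+M_{U,V\setminus U}\,y_{V\setminus U}$. It has a unique solution for any real values at the outside neighbors of $U$. The restriction to $U$ of a solution on a larger set solves the problem on $U$.

\begin{lemma}\label{lem:mono}
Let $u$ and $v$ be equal or joined by a path of bridges. Then $y_v$ is a monotone function of $q_u$ when the other entries of $q$ are fixed. The direction can be chosen to depend only on $M$, $u$ and $v$.
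\end{lemma}

\begin{proof}
Increase $q_u$ by $a>0$, let $(y',w')$ be the new solution, and put $\delta=y'-y$. Complementarity gives $\delta_i(w_i'-w_i)\le0$ for all $i$. Hence $\delta_i(M\delta)_i\le0$ for $i\ne u$, and $\delta_u(M\delta)_u\le-a\delta_u$. Since $M$ is a P-matrix, $\delta_u>0$ is impossible. So $y_u$ is nonincreasing in $q_u$.

Let $ij$ be a bridge, and let $U$ be its side that contains $j$. The value $y_i$ enters the problem on $U$ only through the term $M_{ji}y_i$ added to $q_j$. By the first part, $y_j$ is a monotone function of $y_i$, with direction determined by the sign of $M_{ji}$. Composing along the path proves the lemma.
\end{proof}

The next lemma is the main step of the upper bound. For fixed $x$, it bounds the number of supports in any part of a tree of bridges that has at most two outside neighbors. It then refines the parameter space once for each level of a balanced decomposition. This last device is in the spirit of Megiddo's parametric search \cite{Meg} and of the bound of Chillara, Gajjar and Raja for shortest paths with several parameters (see the discussion in \cite{PS}).

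\begin{lemma}\label{lem:rec}
Let $G$ be connected with $n\ge2$ vertices, let $T$ be a tree of bridges, and put $Q(m)=N(G-V(T),m)$. There is an absolute constant $C$ such that, for all $m\ge1$,
\[
 \log N(G,m)\le Cm\Big(\log\big(nQ(m+1)\big)+\log n\cdot\log\big(nQ(1)\big)\Big).
\]
\end{lemma}

\begin{proof}
For $v\in V(T)$, let $H_v$ be the vertex set of the component of $G-E(T)$ that contains $v$. These sets partition $V$, and the only edges between them are the edges of $T$. Put $K=nQ(1)$.

\emph{Step 1: the sets $H_v$.} For $u\ge0$, set $y_v=u$ and solve the problem on $H_v\setminus\{v\}$. Let $\sigma_v(x,u)\subset H_v$ be the resulting support, and put $\Pi_v(x)=\{\sigma_v(x,u)\mid u\ge0\}$. By \eqref{eq:cell}, each condition $\sigma_v(x,u)=S$ consists of at most $2n$ affine inequalities in $(x,u)$. For fixed $x$, the level sets of $\sigma_v(x,\cdot)$ are therefore intervals, and there are at most $Q(1)+1$ of them.

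As both $x$ and $u$ vary, $\sigma_v$ takes at most $2Q(m+1)$ values. By (F2) and (F1), the list $(\Pi_v(x))_{v\in V(T)}$ takes at most $(nQ(m+1))^{O(m)}$ values.

\emph{Step 2: clusters.} Call a nonempty set $A\subset V(T)$ a \emph{cluster} if the set $\partial A$ of its outside neighbors in $T$ has at most two elements. Put $H_A=\bigcup_{v\in A}H_v$. Let $\Sigma_A(x)$ be the set of supports of the solutions of the problem on $H_A$, as $y_{\partial A}$ ranges over $\R^{\partial A}$. We claim that
\begin{equation}\label{eq:cluster}
 |\Sigma_A(x)|\le(K+1)^2\quad\text{for every }x .
\end{equation}

This is clear if $\partial A$ is empty. Otherwise fix $x$, and let $R$ be the path in $T$ between the vertices of $\partial A$. It is a single vertex if $|\partial A|=1$. By Step 1, the support on $H_A$ is determined by at most $K$ questions of the form ``$y_v>\theta$?'' or ``$y_v\ge\theta$?'', with $v\in A$.

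Let $r$ be the vertex of $R$ nearest to $v$; it belongs to $A\cup\partial A$. If $v\ne r$, the component of $G-r$ that contains $v$ lies in $H_A$ and is joined to $r$ by one edge. By Lemma~\ref{lem:mono}, $y_v$ is then a monotone function of $y_r$. After negating some questions, we may thus write each as ``$y_r\in I$?'', where $r$ lies on $R$ and $I\subset\R$ is upward closed.

Two questions about the same vertex are nested, so they cannot show all four pairs of answers. Consider three questions about distinct vertices $r_1,r_2,r_3$, in this order on $R$. The component of $G-\{r_1,r_3\}$ that contains $r_2$ lies in $H_A$. It is joined to each of $r_1$ and $r_3$ by one edge. By Lemma~\ref{lem:mono},
\[
 y_{r_2}=f(y_{r_1},y_{r_3}),
\]
where $f:\R^2\to\R$ is monotone in each argument, in a fixed direction. Suppose that all eight triples of answers occur. Choosing two suitable opposite triples, we can move $y_{r_1}$ and $y_{r_3}$ in directions in which $f$ is nondecreasing, while $y_{r_2}$ strictly decreases. This is a contradiction, and (F3) gives \eqref{eq:cluster}.

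\emph{Step 3: splitting a cluster.} We show that every cluster $A$ is a disjoint union of at most two vertices and at most $30$ clusters of size at most $|A|/2$.

Choose $c\in V(T)$ such that each component of $T-c$ contains at most $|A|/2$ vertices of $A$. Let $Z$ consist of $\partial A$, $c$, and, if $|\partial A|=2$, the vertex of $R$ nearest to $c$. The median in $T$ of any three vertices of $Z$ lies in $Z$. So every component of $T-Z$ has one or two neighbors in $Z$, and there are at most ten possible sets of neighbors.

The set $A\setminus Z$ is a union of such components, each of size at most $|A|/2$. Among components with the same neighbors, keep merging two groups whenever their total size is at most $|A|/2$. At most three groups remain for each set of neighbors, since four would contain more than $|A|$ vertices. These groups and the at most two vertices of $A\cap Z$ give the splitting.

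Starting from $V(T)$ and splitting repeatedly, we obtain at most $1+\log n$ levels, each with at most $n$ clusters.

\emph{Step 4: refining the parameter space.} Partition $\R^m$ into classes on which all the $\Pi_v$ are constant, as in Step 1. Process the levels from the deepest to the top. Suppose that on each current class, $\Sigma_{A'}$ is constant for every cluster $A'$ below the current level.

Fix such a class and a cluster $A$ of the current level. A member of $\Sigma_A(x)$ restricts to a member of $\Sigma_{A'}(x)$ for each cluster $A'$ in the splitting of $A$. It restricts to a member of $\Pi_v(x)$ for each single vertex $v$ in that splitting. By \eqref{eq:cluster}, it therefore belongs to a list of at most $(K+1)^{62}$ candidates, and this list is the same throughout the class.

By \eqref{eq:cell} and (F2), membership of a given candidate in $\Sigma_A(x)$ is decided by at most $n^4$ affine inequalities in $x$. Apply (F1) to these inequalities for all clusters of the level at once. The class splits into at most $(nQ(1))^{O(m)}$ classes, on each of which all $\Sigma_A$ of the level are constant.

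At the top level, $\Sigma_{V(T)}(x)=\{\supp y(x)\}$. So the number of supports is at most the final number of classes, which gives the bound.
\end{proof}

Excluding a comb gives a much smaller count.

\begin{lemma}\label{lem:comb}
For all $k,m\ge1$ there is a constant $c$ with the following property. If $n\ge2$, and $G$ has at most $n$ vertices and does not contain the comb with $k$ teeth as a minor, then $N(G,m)\le n^c$.
\end{lemma}

\begin{proof}
We begin with three estimates for graphs with at most $n$ vertices.

(a) For every vertex $v$, we have $N(G,m)\le2N(G-v,m+1)$. To see this, treat $y_v$ as an additional parameter.

(b) If every component $H$ of $G$ has $N(H,m)\le B$, then $N(G,m)\le(2nB+1)^m$. Indeed, the supports of all the components are decided by at most $nB$ inequalities \eqref{eq:cell}, and (F1) applies.

(c) If $G$ is a path, then $N(G,m)\le(4n^3+1)^m$. As in \cite{GS}, a zero coordinate separates the problem. So in \eqref{eq:cell}, the formula for $y_i$ depends only on $i$ and the maximal run of $S$ that contains $i$. The inequality for $i\notin S$ depends only on $i$ and the two adjacent runs, which may be empty. At most $2n^3$ affine functions occur in total, and (F1) applies.

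Now let $G$ exclude the comb, and let $R$ be a path in $G$. We claim that at most $2k^2$ vertices cover all edges that meet $R$ but are not edges of $R$. Take a maximal matching among these edges. Fewer than $k$ of its edges have just one end on $R$, as otherwise they give the teeth of a comb. The other edges are chords, and they define intervals of $R$ with distinct endpoints.

If $k$ of these intervals have a common point, the subpath spanned by their left endpoints is a spine and their right endpoints are teeth. If $k$ of them are pairwise disjoint, reroute $R$ along these chords. The skipped vertex next to each left endpoint is then a tooth. Both cases are excluded. So the intervals can be pierced by $k-1$ points, each lying in at most $k-1$ intervals. The matching thus has at most $(k-1)+(k-1)^2\le k^2$ edges, and its endpoints form the required cover.

By (b), we may assume that $G$ is connected. Take a depth-first search tree. Let $h$ be the largest number of vertices with two or more children on a path from the root to a leaf. Then $h<k$, since such vertices supply teeth. We argue by induction on $h$, for all $m$ simultaneously.

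Let $R$ run from the root to the first vertex that does not have exactly one child, and let $Z$ be the cover just constructed. Each component of $G-Z$ is either a subpath of $R$ or lies in the graph induced by a subtree hanging from the last vertex of $R$. Each such subtree is a depth-first search tree of the graph it induces and has smaller $h$. By (c) and induction, every component has polynomially many supports for $m+2k^2$ parameters. Apply (b) once and then (a) at most $2k^2$ times.
\end{proof}

\section{Classification by the interaction graph}\label{sec:main}

For a nonempty class $\mathcal G$ of graphs, let $\tau_{\mathcal G}(n,d)$ be the maximum of $\tau(G,d)$ over the graphs $G\in\mathcal G$ with at most $n$ vertices.

\begin{theorem}\label{thm:depth}
Let $b\ge1$, and let $\mathcal G$ be the class of graphs of bridge-depth at most $b$. There are constants $c_b,c_b'>0$ such that, for every $d\ge2$ and all $n\ge n_0(b,d)$,
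\[
 c_b(d-1)\log^{b+1}n\ \le\ \log\tau_{\mathcal G}(n,d)\ \le\ c_b'(d-1)\log^{b+1}n .
\]
The upper bound is achieved by test sets of vertices. The lower bound holds even if only linear objectives $J$ are considered.
\end{theorem}

\begin{proof}
Put $m=d-1$. Apply Lemma~\ref{lem:depthlow} with
\[
 k=\Big\lfloor\frac{\log(n/(4^bm))}{b+1}\Big\rfloor .
\]
Then $m$ copies of $C_b$ have at most $n$ vertices and bridge-depth at most $b$. Lemma~\ref{lem:down} gives $\log\tau_{\mathcal G}(n,d)\ge m(k^{b+1}-2)$, which is the lower bound for large $n$.

For the upper bound, let $N_b(n,m)$ be the maximum of $N(G,m)$ over graphs with at most $n$ vertices and bridge-depth at most $b$. Thus $N_0=1$. Given such a graph with $b\ge1$, choose in each component a tree of bridges whose deletion leaves bridge-depth at most $b-1$. Join these trees into one tree by new edges. The new edges are also bridges, so Lemma~\ref{lem:rec} gives
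\[
 \log N_b(n,m)\le Cm\Big(\log\big(nN_{b-1}(n,m+1)\big)+\log n\cdot\log\big(nN_{b-1}(n,1)\big)\Big).
\]
By induction on $b$, for all $m$ simultaneously,
\[
 \log N_b(n,m)\le m\cdot O_b(\log^{b+1}n)+O_{b,m}(\log^bn).
\]
Lemma~\ref{lem:up} completes the proof.
\end{proof}

For arbitrary minor-closed classes we need the following result of Bougeret, Jansen and Sau.

\begin{theorem}[{\cite[Section~4]{BJS}}]\label{thm:bjs}
For every $\ell$ there is $b$ such that every graph of bridge-depth greater than $b$ contains disjoint connected vertex sets $S_1,\dots,S_\ell$ with at least two edges between $S_j$ and $S_{j+1}$ for each $j<\ell$.
\end{theorem}

\begin{theorem}\label{thm:tri}
Let $\mathcal G$ be a nonempty minor-closed class of graphs, and fix $d\ge2$. Exactly one of the following cases holds.
\begin{itemize}
 \item[(i)] $\mathcal G$ omits some comb. Then $\tau_{\mathcal G}(n,d)\le n^{O(1)}$.
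 \item[(ii)] $\mathcal G$ contains all combs and omits some triangle chain. Then its bridge-depth is bounded by some $b$, and
 \[
  n^{\Omega(\log n)}\le\tau_{\mathcal G}(n,d)\le2^{O(\log^{b+1}n)} .
 \]
 \item[(iii)] $\mathcal G$ contains all triangle chains. Then $2^{n/2-O(d)}\le\tau_{\mathcal G}(n,d)\le2^n$.
\end{itemize}
The lower bounds hold even if only linear objectives $J$ are considered.
\end{theorem}

\begin{proof}
Every comb is a subgraph of a triangle chain, so the cases are exclusive. Case (i) follows from Lemmas~\ref{lem:up} and~\ref{lem:comb}. Put $m=d-1$.

In case (ii), every disjoint union of caterpillars is a minor of a comb and so belongs to $\mathcal G$. Apply Lemmas~\ref{lem:cat} and~\ref{lem:down} with the largest $k$ such that $8m\cdot4^k\le n$. This gives the lower bound.

Suppose that the bridge-depth were unbounded, and apply Theorem~\ref{thm:bjs} with $\ell=2k$ for arbitrary $k$. The two edges between $S_{2j-1}$ and $S_{2j}$ have distinct ends in at least one of these sets. Split that set into two adjacent connected parts that separate these ends. This produces a triangle minor in $S_{2j-1}\cup S_{2j}$. Keep one edge between $S_{2j}$ and $S_{2j+1}$ for each $j<k$. The edges entering and leaving a triangle meet it at different vertices, so contracting them gives $D_k$. Then $\mathcal G$ contains all triangle chains, a contradiction. The upper bound now follows from Theorem~\ref{thm:depth}.

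In case (iii), $mD_k$ is a subgraph of a longer triangle chain and has $m(2k+1)$ vertices. Lemmas~\ref{lem:triangle} and~\ref{lem:down} give $\tau(mD_k,d)\ge2^{m(k-2)}$. Take the largest $k$ with $m(2k+1)\le n$. The upper bound holds because, by Lemma~\ref{lem:up}, the vertices form a test set.
\end{proof}

The restriction to one coupled constraint per follower cannot be dropped. In Example~\ref{ex:path}, let follower $j$ minimize $y_j$ subject only to the two constraints with index $j$. The response is unchanged, and the same objectives $J$ show that all $2^n$ vertices are needed, although the graph is a path. The P-matrix assumption is needed as well.

\begin{example}
Let $G$ be a perfect matching, and give each edge the block $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ of $M$. Take $X=[0,\infty)$ and $q_i(x)=-x$. For $x>0$, each pair of followers has the three equilibria $(x,0)$, $(0,x)$ and $(x/3,x/3)$. Their unique multipliers are $(1,0)$, $(0,1)$ and $(1,1)$. The feasible set of \eqref{eq:slmfg} thus consists of $3^{n/2}$ rays, each with its own multiplier $\mu$. For small $\varepsilon>0$, the objective $\gamma_\mu-\varepsilon x$ is negative on the ray of $\mu$ and on no other. Every test set at the origin therefore has at least $3^{n/2}$ elements, even though $d=1$.
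\end{example}

Finally, we return to private constraints. Keep $M$ and $q$ as in Section~\ref{sec:coupled}, and let follower $i$ solve
\begin{equation}\label{eq:quad}
 \min_{y_i\ge0}\ \tfrac12y_i^2+y_i\Big(\sum_{j\ne i}M_{ij}y_j+q_i(x)\Big).
\end{equation}
The multipliers are now unique, so Theorem~\ref{thm:source} requires a single test at each point. Here the graph controls how many points can pass that test as strict local solutions.

\begin{corollary}\label{cor:local}
For followers \eqref{eq:quad} on $G$, let $\kappa(G,d)$ be the largest possible number of strict local solutions of \eqref{eq:slmfg} with convex $X\subset\R^d$ and convex $J$. For every $d\ge1$, the bounds in Theorems~\ref{thm:depth} and~\ref{thm:tri} hold for $\kappa$ in place of $\tau$, with the factor $d-1$ replaced by $d$. The lower bounds use convex quadratic $J$.
\end{corollary}

\begin{proof}
The equilibrium of \eqref{eq:quad} solves the same LCP as that of \eqref{eq:network}. On the intersection of $X$ with a set \eqref{eq:cell}, the function $J(x,y(x))$ is convex and so has at most one strict local minimizer. Hence $\kappa(G,d)\le N(G,d)\le2^n$.

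Suppose that an output $h$ of a circuit on $G$ oscillates $L$ times. For small $\varepsilon>0$, so does $h(t)+\varepsilon t^2$. This function has at least $L/2$ local minimizers in $[0,1]$. They are strict because the function is piecewise strictly convex. Take $d$ copies of the circuit, with inputs $x_1,\dots,x_d$ and $X=[0,1]^d$. Let $J$ be the sum of their outputs plus $\varepsilon\|x\|^2$. This gives $\kappa(dG,d)\ge(L/2)^d$.

These two estimates replace Lemmas~\ref{lem:up} and~\ref{lem:down} in the proofs of both theorems, with $m=d$.
\end{proof}

\end{document}
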